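# Unions of Mutually Unbiased Bases Can Have Almost Linear Recovery Thresholds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gribonval and Nielsen showed that, in a union of mutually unbiased bases of $\mathbb R^N$, linear programming recovers every representation with up to a constant times $\sqrt N$ terms. For the classical examples this order is best possible. We ask whether exact unbiasedness forces such a limit, and show that it does not. If $N$ is a power of 4 and $2\le L\le\sqrt N$, there are $L$ real mutually unbiased bases in whose union every representation with at most $N\exp(-c\sqrt{\ln N\ln L})$ terms is the unique $\ell^\tau$ minimizer for all $0\le\tau\le1$. Here $c$ is an absolute constant, so the bound is $N^{1-o(1)}$ when $L=N^{o(1)}$. The same method gives real equiangular tight frames of $K$ vectors, $K$ a power of 16, with the restricted isometry property of order $K^{1-o(1)}$. Both constructions are probabilistic.**

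***Index Terms*—Equiangular tight frames, Hadamard matrices, linear programming, mutually unbiased bases, restricted isometry property, sparse representations.**

## I. INTRODUCTION

Let $\boldsymbol D$ be a dictionary, that is, a matrix whose columns are unit vectors spanning $\mathbb R^N$. Sparse representations of a signal $s$ are sought by solving

$$\text{minimize}\quad\sum_i|\alpha_i|^\tau\quad\text{subject to}\quad s=\boldsymbol D\alpha, \tag{1}$$

where $0\le\tau\le1$ and $0^0=0$. For $\tau=0$ the objective counts nonzero entries, and for $\tau=1$ the problem is a linear program. The *spark* $Z(\boldsymbol D)$ is the least number of linearly dependent columns.

*Definition 1:* Two orthonormal bases of $\mathbb R^N$ are **unbiased** if $|\langle b,b'\rangle|=N^{-1/2}$ for every $b$ in the first and $b'$ in the second. Several bases are **mutually unbiased** if every two of them are unbiased.

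A union of orthonormal bases has the least possible coherence exactly when the bases are mutually unbiased. For a union of $L$ such bases, Gribonval and Nielsen [1, Sec. IV], extending [2] and [3], proved that $\alpha$ is the unique solution of (1) with $s=\boldsymbol D\alpha$ and $\tau\in\{0,1\}$ whenever

$$\|\alpha\|_0<\max\left\{\frac{1+\sqrt N}{2},\ \Big(\sqrt2-1+\frac1{2(L-1)}\Big)\sqrt N\right\}. \tag{2}$$

Their real examples come from Kerdock sets [4]. Any two of these bases are equivalent to the spike and Walsh bases, so the spark is at most $2\sqrt N$, and (2) has the right order. Further work has produced dictionaries attaining the coherence bounds for $\ell^1$ recovery [5] and for the spark [6], [7].

We ask the opposite question: *how good can a union of exactly unbiased bases be?* For $L=2$, this asks whether there are Hadamard matrices $\boldsymbol H$ such that $\ell^1$ minimization in $[\boldsymbol I,N^{-1/2}\boldsymbol H]$ recovers all vectors with far more than $\sqrt N$ nonzero entries.

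The known ways past the square root do not settle this.

- In prime dimension the spike–Fourier pair has spark $N+1$ [8]. This is a statement about $\ell^0$ only: sampled Gaussians still concentrate on $O(\sqrt N)$ elements of each basis [9].
- Recovery beyond $\sqrt N$ holds for random supports and signs [10], whereas we want it for all coefficient vectors.
- A uniformly random pair of orthonormal bases has a large recovery threshold [9], but it is not unbiased.
- Randomly subsampled orthogonal matrices [11] and the explicit chirp matrices of [12] pass the square root by discarding rows or columns, so they do not retain complete unbiased bases.

We know of no earlier family of exactly unbiased pairs, explicit or not, for which uniform $\ell^1$ recovery has been proved beyond order $\sqrt N$.

Let $\delta_k(\boldsymbol D)$ be the restricted isometry constant, the maximum of $\|\boldsymbol D_S^T\boldsymbol D_S-\boldsymbol I\|$ over sets $S$ of at most $k$ columns. For $N$ a power of 4 and $2\le L\le\sqrt N$, we construct a union of $L$ real mutually unbiased bases with

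$$\delta_k(\boldsymbol D)\le e^{c_1\sqrt{\ln N\ln L}}\,(k/N)^{1/8},\qquad 1\le k\le N. \tag{3}$$

Throughout, $c_1,c_2,c_3$ are absolute constants. For these dictionaries (2) can be replaced by

$$\|\alpha\|_0\le N e^{-c_2\sqrt{\ln N\ln L}}. \tag{4}$$

When $L=N^{o(1)}$, the resulting exponent $1-o(1)$ is optimal, since the spark is at most $N+1$.

Section II describes the bases and proves a sampling lemma. Section III bounds the angles between their sparse subspaces. Section IV proves (3) and (4), and shows that for fixed $L$ the loss in (4) has the correct form for our construction. Section V treats equiangular tight frames.

## II. ADAPTIVE PRODUCT BASES

Tensor products preserve unbiasedness, but they also create sparse dependencies. Suppose that $\boldsymbol B,\boldsymbol B'$ are unbiased in $\mathbb R^d$, and take $b\in\boldsymbol B$ and $b'\in\boldsymbol B'$. Then $b\otimes b'$ has only $d$ nonzero coefficients in each of $\boldsymbol B\otimes\boldsymbol B$ and $\boldsymbol B'\otimes\boldsymbol B'$.

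We avoid this by letting the basis used in each tensor factor depend on the vectors in the preceding factors. Such products are familiar from constructions of Hadamard matrices [13] and of unbiased product bases [14]. Recursive use of unbiased bases to spread out a vector also appears in the norm embeddings of [15] and [16].

*Definition 2:* Let $d\ge4$. An **$(L,\kappa)$-system** in $\mathbb R^d$ consists of nonempty families $\mathcal A^1,\dots,\mathcal A^L$ of orthonormal bases, with at most $d$ bases altogether, such that:

1) bases from different families are unbiased;

2) for every $l$ and every $v\in\mathbb R^d$,

$$\frac1{|\mathcal A^l|}\sum_{C\in\mathcal A^l}\sum_{e\in C}\langle v,e\rangle^4\le\frac\kappa d\,\|v\|_2^4. \tag{5}$$

The Cauchy–Schwarz inequality shows that $\kappa\ge1$.

We use the following form of the Kerdock construction [4]. If $d\ge4$ is a power of 4, then $\mathbb R^d$ has $d/2$ mutually unbiased bases, each given by the normalized Walsh matrix with its rows multiplied by signs. The fourth-moment estimate in the next proof is standard; see [17].

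*Lemma 1:* If $d$ is a power of 4 and $2\le L\le d/2$, then $\mathbb R^d$ has an $(L,4L+1)$-system with $r=\lfloor d/(2L)\rfloor$ bases in each family.

*Proof:* Take $L$ disjoint families of $r$ Kerdock bases. For a basis $C$, let $\mathcal S_C$ be the space of traceless symmetric matrices that are diagonal in $C$. Unbiased bases give orthogonal spaces for the trace inner product.

For a unit vector $v$, the projection of $vv^T$ onto $\mathcal S_C$ has squared norm $\sum_{e\in C}\langle v,e\rangle^4-1/d$. By Bessel's inequality, the left side of (5) is at most $1/r+1/d$. Finally, $r\ge d/(4L)$. □

Fix dimensions $d_1,\dots,d_h$, and an $(L,\kappa)$-system $(\mathcal A_j^l)_l$ in each $\mathbb R^{d_j}$. Put $N_j=d_1\cdots d_j$ and $N=N_h$.

Start with the basis $\boldsymbol B_0^l=\{1\}$ of $\mathbb R$. At level $j$, choose a basis $C(b)\in\mathcal A_j^l$ for each $b\in\boldsymbol B_{j-1}^l$, and set

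$$\boldsymbol B_j^l=\{b\otimes e:\ b\in\boldsymbol B_{j-1}^l,\ e\in C(b)\}. \tag{6}$$

This is an orthonormal basis of $\mathbb R^{N_j}$.

Call $e_1\otimes\cdots\otimes e_j$ a *product of type $l$* if each $e_i$ belongs to a basis in $\mathcal A_i^l$. At level $j$ there are at most $N_j^2$ products of all types together. Products of different types have inner product $\pm N_j^{-1/2}$. Hence $\boldsymbol B_j^1,\dots,\boldsymbol B_j^L$ are mutually unbiased for every choice in (6).

To describe a good choice, fix $j$, $l$ and $\boldsymbol B_{j-1}^l$, and write

$$n=N_j,\qquad d=d_j,\qquad r=|\mathcal A_j^l|.$$

Let $\mathcal U$ be the set of level-$j$ products of types other than $l$. Let $\mathcal V$ be the family of candidate vectors $b\otimes e$, indexed by triples $(b,C,e)$ with $b\in\boldsymbol B_{j-1}^l$ and $e\in C\in\mathcal A_j^l$. Then

$$|\mathcal U|,\,|\mathcal V|\le n^2,\qquad|\langle u,v\rangle|=n^{-1/2}\quad(u\in\mathcal U,\ v\in\mathcal V). \tag{7}$$

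For $f\in\mathbb R^n$, define

$$T_f(t)=\#\{v\in\boldsymbol B_j^l:|\langle f,v\rangle|>t\},\qquad \overline T_f(t)=\frac1r\,\#\{v\in\mathcal V:|\langle f,v\rangle|>t\}.$$

*Definition 3:* The choice $b\mapsto C(b)$ is **balanced** if, for all $f=\sum_{u\in\mathcal U}\alpha_uu$ and all $t>0$,

$$T_f(3t)\le2\overline T_f(t)+49\,d\,(\ln n)^2\,\frac{\|\alpha\|_1^2}{nt^2}. \tag{8}$$

The next proof uses Maurey's empirical method, as do the analyses of subsampled Fourier matrices in [11] and [18].

*Lemma 2:* If the bases $C(b)$ are chosen independently and uniformly from $\mathcal A_j^l$, the choice is balanced with probability at least $1-1/(n^2-1)$.

*Proof:* For $E\subset\mathcal V$, let $X_E$ be the number of triples $(b,C,e)\in E$ with $C=C(b)$. It is a sum of independent variables with values in $[0,d]$, and its mean is $|E|/r$. Since $\exp(x)\le1+2x$ on $[0,1]$,

$$\mathbb E\exp(X_E/d)\le\exp\big(2|E|/(rd)\big).$$

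Markov's inequality gives, for $y>0$,

$$\mathbb P\big(X_E>2|E|/r+dy\big)\le\exp(-y). \tag{9}$$

For an integer $p\ge1$, let $\mathcal E_p$ consist of the nonempty sets of the form

$$\{v\in\mathcal V:|\langle\xi_1+\cdots+\xi_p,v\rangle|>z\},\qquad\xi_i\in\pm\,\mathcal U,\quad z>0.$$

For fixed $\xi_1,\dots,\xi_p$ there are at most $|\mathcal V|$ such sets. Hence $|\mathcal E_p|\le(2n^2)^pn^2\le n^{5p}$. Apply (9) with $y=7p\ln n$. Outside an event of probability at most $\sum_{p\ge1}n^{-2p}=1/(n^2-1)$, we have

$$X_E\le2|E|/r+7dp\ln n\qquad\text{for all }p\ge1,\ E\in\mathcal E_p. \tag{10}$$

We show that (10) implies (8). We may assume $R:=\|\alpha\|_1>0$. Put $\theta=t\sqrt n/R$. If $\theta\ge1/3$, then $T_f(3t)=0$ by (7). Otherwise let

$$p=\lceil6\theta^{-2}\ln n\rceil\le7\theta^{-2}\ln n.$$

Draw $\xi_1,\dots,\xi_p$ independently, each equal to $\operatorname{sign}(\alpha_u)u$ with probability $|\alpha_u|/R$. The vector $\tilde f=(R/p)\sum_i\xi_i$ has mean $f$. By (7) and Hoeffding's inequality, each $v\in\mathcal V$ satisfies

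$$\mathbb P\big(|\langle\tilde f-f,v\rangle|>t\big)\le2\exp(-p\theta^2/2)\le2n^{-3}.$$

Since $|\mathcal V|\le n^2$ and $n\ge4$, some realization has $|\langle\tilde f-f,v\rangle|\le t$ for every $v\in\mathcal V$.

For this realization, let $E=\{v\in\mathcal V:|\langle\tilde f,v\rangle|>2t\}$. Then $T_f(3t)\le X_E$ and $|E|/r\le\overline T_f(t)$. The set $E$ is empty or belongs to $\mathcal E_p$, so (10) gives (8). □

## III. ANGLES BETWEEN SPARSE SUBSPACES

A *splitting* of $\mathbb R^n$ is a decomposition into mutually orthogonal subspaces of equal dimension, called cells. We regard an orthonormal basis as a splitting into lines. Write $\Pi_X$ for the orthogonal projection onto a subspace $X$.

*Definition 4:* For splittings $\mathcal P,\mathcal Q$ of $\mathbb R^n$, let $\Lambda(\mathcal P,\mathcal Q)$ be the least $\Lambda$ such that

$$\|\Pi_X\Pi_Y\|^2\le\Lambda\left(\frac{\max(\dim X,\dim Y)}{n}\right)^{1/4} \tag{11}$$

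whenever $X$ is a sum of cells of $\mathcal P$ and $Y$ is a sum of cells of $\mathcal Q$.

This quantity is symmetric and at least 1. It is unchanged when every cell is tensored with $\mathbb R^d$. The main estimate says that a balanced refinement of the cells multiplies it by a factor independent of $d$, up to an additive error.

*Lemma 3:* In the notation of Section II, suppose that $\boldsymbol B_j^l$ comes from a balanced choice. Let $\mathcal Q$ be the splitting with cells $b\otimes\mathbb R^d$, $b\in\boldsymbol B_{j-1}^l$. Let $\mathcal P$ be a splitting each of whose cells has an orthonormal basis contained in $\mathcal U$. Then

$$\Lambda(\mathcal P,\boldsymbol B_j^l)\le41\sqrt\kappa\,\Lambda(\mathcal P,\mathcal Q)+441\,d\,(\ln n)^3. \tag{12}$$

*Proof:* Write $\Lambda=\Lambda(\mathcal P,\mathcal Q)$. Let $X\ne0$ be a sum of cells of $\mathcal P$, and let $Y\ne0$ be spanned by elements of $\boldsymbol B_j^l$. Put

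$$\rho=\frac{\max(\dim X,\dim Y)}n,\qquad\lambda=\frac{\sqrt\kappa\,\Lambda}{n\rho^{3/4}}\ge\frac1n.$$

Take a unit vector $f\in X$. It is a combination of at most $\rho n$ orthonormal elements of $\mathcal U$, so (8) applies with $\|\alpha\|_1^2\le\rho n$. Writing $x_+=\max(x,0)$, we have

$$
\begin{aligned}
\|\Pi_Yf\|_2^2&\le9\lambda\rho n+\sum_{v\in\boldsymbol B_j^l}\big(\langle f,v\rangle^2-9\lambda\big)_+\\
&=9\lambda\rho n+9\int_\lambda^\infty T_f(3\sqrt\sigma)\,\mathrm d\sigma.
\end{aligned}
$$

The integrand vanishes for $\sigma\ge1$. Using (8) and $\lambda\ge1/n$, we obtain

$$\|\Pi_Yf\|_2^2\le9\sqrt\kappa\,\Lambda\rho^{1/4}+18\,\Sigma+441\,d\rho(\ln n)^3, \tag{13}$$

where

$$\Sigma=\int_\lambda^\infty\overline T_f(\sqrt\sigma)\,\mathrm d\sigma=\frac1r\sum_{v\in\mathcal V}\big(\langle f,v\rangle^2-\lambda\big)_+.$$

It remains to bound $\Sigma$. Let $m=n/d$, and let $w_1\ge\cdots\ge w_m$ be the squared norms of the projections of $f$ onto the cells of $\mathcal Q$. For $x\ge0$,

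$$(x-\lambda)_+\le\min\{x,\ x^2/(4\lambda)\}.$$

Applying Parseval's identity and (5) in each cell gives

$$\Sigma\le\sum_{i=1}^m\min\left\{w_i,\ \frac{\kappa w_i^2}{4\lambda d}\right\}. \tag{14}$$

Put $J=\lfloor\rho m\rfloor+1$. By (11), applied to $X$ and the first $J-1$ cells,

$$\sum_{i<J}w_i\le\Lambda\rho^{1/4}.$$

For $J\le i\le m$ we have $i/m>\rho$. Applying (11) to the first $i$ cells gives $iw_i\le\Lambda(i/m)^{1/4}$. Since $\sum_{i\ge J}i^{-3/2}\le3J^{-1/2}$,

$$\sum_{i\ge J}w_i^2\le\frac{3\Lambda^2}{\sqrt{mJ}}\le\frac{3\Lambda^2}{m\sqrt\rho}.$$

Substitution in (14) yields

$$\Sigma\le\Lambda\rho^{1/4}+\frac{3\kappa\Lambda^2}{4\lambda n\sqrt\rho}=\Big(1+\frac34\sqrt\kappa\Big)\Lambda\rho^{1/4}.$$

Insert this in (13), use $\kappa\ge1$ and $\rho\le\rho^{1/4}$, and maximize over $f$. This proves (12). □

*Proposition 1:* Suppose that all choices in (6) are balanced, and put $d_*=\max_jd_j$. Then, for $l\ne l'$,

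$$\Lambda(\boldsymbol B_h^l,\boldsymbol B_h^{l'})\le12\,(1681\kappa)^h\,d_*(\ln N)^3. \tag{15}$$

*Proof:* Let $\Lambda_j=\Lambda(\boldsymbol B_j^l,\boldsymbol B_j^{l'})$, so that $\Lambda_0=1$. Tensoring the bases at level $j-1$ with $\mathbb R^{d_j}$ gives splittings $\mathcal Q^l,\mathcal Q^{l'}$ with $\Lambda(\mathcal Q^l,\mathcal Q^{l'})=\Lambda_{j-1}$.

We apply Lemma 3 twice. First refine $\mathcal Q^l$ to $\boldsymbol B_j^l$, taking $\mathcal P=\mathcal Q^{l'}$. This is allowed because each cell of $\mathcal Q^{l'}$ has an orthonormal basis of products of type $l'$. Then refine $\mathcal Q^{l'}$ to $\boldsymbol B_j^{l'}$, taking $\mathcal P=\boldsymbol B_j^l$.

Thus $\Lambda_h$ is at most the $2h$-th iterate, starting at 1, of the map

$$x\mapsto41\sqrt\kappa\,x+441\,d_*(\ln N)^3.$$

That iterate is at most $(41\sqrt\kappa)^{2h}\big(1+\frac{441}{40}d_*(\ln N)^3\big)$. Since $d_*(\ln N)^3>10$, (15) follows. □

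Proposition 1 is deterministic. It requires no independence between the choices for different $l$, a fact we use in Section V.

## IV. SPARSE REPRESENTATIONS IN UNIONS OF UNBIASED BASES

We now balance the number of tensor factors against their size.

*Theorem 1:* Let $N=4^\nu$ with $\nu\ge1$, and let $2\le L\le\sqrt N$. There is a union $\boldsymbol D$ of $L$ mutually unbiased bases of $\mathbb R^N$ satisfying (3).

*Proof:* Set

$$a=\big\lceil\sqrt{\nu\log_2L}\,\big\rceil,\qquad h=\lfloor\nu/a\rfloor. \tag{16}$$

Then $\log_2L\le a\le\nu$. Write $\nu=a_1+\cdots+a_h$ with integers $a\le a_j<2a$, and put $d_j=4^{a_j}$.

Since $d_j\ge L^2\ge2L$, Lemma 1 supplies a system with $\kappa=4L+1$ in every factor. By Lemma 2, all choices in (6) can be made balanced. Let $\boldsymbol D=[\boldsymbol B_h^1,\dots,\boldsymbol B_h^L]$.

Denote the right side of (15) by $\Lambda_*$. Since $h\le\sqrt{\nu/\log_2L}$ and $d_*<16^a$,

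$$\ln\Lambda_*=O(h\ln L+a+\ln\ln N)=O\big(\sqrt{\ln N\ln L}\big),$$

with absolute constants.

Let $|S|\le k\le N$, and group the columns of $\boldsymbol D_S$ by basis. The diagonal blocks of $\boldsymbol D_S^T\boldsymbol D_S-\boldsymbol I$ vanish. By Proposition 1, every other block has norm at most $\Lambda_*^{1/2}(k/N)^{1/8}$. Therefore

$$\delta_k(\boldsymbol D)\le(L-1)\Lambda_*^{1/2}(k/N)^{1/8}.$$

As $\ln L\le\sqrt{\ln N\ln L}$, this proves (3). □

Independent uniform choices in (6) succeed with probability at least

$$1-L\sum_j(N_j^2-1)^{-1}\ge1-2/d_1,$$

which tends to 1 as $N\to\infty$. Each level consists of sign changes and Walsh transforms, so each basis can be applied in $O(N\ln N)$ operations.

*Corollary 1:* Let $\boldsymbol D$ be the dictionary of Theorem 1. Every $\alpha$ satisfying (4) is the unique solution of (1) with $s=\boldsymbol D\alpha$, for every $0\le\tau\le1$. Moreover,

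$$Z(\boldsymbol D)>Ne^{-c_2\sqrt{\ln N\ln L}}.$$

*Proof:* Let $k$ be the integer part of the right side of (4). The case $k=0$ is trivial. For $c_2$ large enough, $2k\le N$ and (3) gives $\delta_{2k}(\boldsymbol D)<1/3$. In particular $Z(\boldsymbol D)\ge2k+1$.

By [19, Theorem 6.9], the condition $\delta_{2k}<1/3$ makes every vector with at most $k$ nonzero entries the unique $\ell^1$ minimizer for its signal.

We pass to other exponents as in [20]. Let $x\ne0$ lie in the kernel, and let $S$ index its $k$ largest entries in absolute value. The vectors $x_S$ and $-x_{S^c}$ represent the same signal, so $\|x_S\|_1<\|x_{S^c}\|_1$. With $t=\min_{i\in S}|x_i|>0$, we get

$$\sum_{i\in S}|x_i|^\tau\le t^{\tau-1}\|x_S\|_1<t^{\tau-1}\|x_{S^c}\|_1\le\sum_{i\notin S}|x_i|^\tau.$$

The inequality between the two outer sums then holds for every set of at most $k$ indices, including the support of $\alpha$. Together with $|\alpha_i+x_i|^\tau\ge|\alpha_i|^\tau-|x_i|^\tau$, it shows that $\alpha+x$ has a strictly larger objective than $\alpha$, as in [1, Lemma 1]. □

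For $L=2$, the matrix $\boldsymbol H=\sqrt N(\boldsymbol B_h^1)^T\boldsymbol B_h^2$ is a real Hadamard matrix, and $[\boldsymbol I,N^{-1/2}\boldsymbol H]$ has the same kernel as $\boldsymbol D$. This answers the question of the Introduction.

The corollary also allows polynomial redundancy. For $0<\epsilon<1/2$, it gives recovery of $N^{1-\epsilon}$ terms whenever $2\le L\le\min\{\sqrt N,N^{(\epsilon/c_2)^2}\}$.

The factor exponential in $h$ in (15) cannot be removed by a better analysis of these bases.

*Proposition 2:* There is an absolute constant $0<\eta<1$ with the following property. Let $\boldsymbol D$ be a union of $L\ge2$ bases built by (6), with arbitrary choices, and suppose that $\sum_j1/d_j\le1$. Then some $\alpha$ with $\|\alpha\|_0\le\lceil2000\,\eta^hN\rceil$ is not an $\ell^1$ minimizer for $\boldsymbol D\alpha$.

*Proof:* For a standard Gaussian variable $g$, put

$$\mu=\mathbb E|g|=\sqrt{2/\pi},\qquad\eta=(\mathbb E|g|^{1/2})^2/\mu<1.$$

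Let $f=\gamma_1\otimes\cdots\otimes\gamma_h$, where the $\gamma_j\in\mathbb R^{d_j}$ are independent standard Gaussian vectors. Then

$$x=\big((\boldsymbol B_h^1)^Tf,\ -(\boldsymbol B_h^2)^Tf,\ 0,\dots,0\big)$$

lies in the kernel of $\boldsymbol D$. Each of its first $2N$ entries is a product of $h$ independent standard Gaussians. Thus $F=\|(\boldsymbol B_h^1)^Tf\|_1$ and $G=\sum_i|x_i|^{1/2}$ satisfy

$$\mathbb EF=N\mu^h,\qquad\mathbb EG=2N(\eta\mu)^{h/2}.$$

For jointly Gaussian standard variables $g,g'$ with correlation $z$, the Hermite expansion of the even function $|\cdot|$ gives

$$\mathbb E|gg'|\le\mu^2+(1-\mu^2)z^2\le\mu^2(1+z^2).$$

For any two orthonormal bases $C,C'$ of $\mathbb R^d$,

$$\sum_{e\in C}\sum_{e'\in C'}\big(1+\langle e,e'\rangle^2\big)=d^2+d.$$

Expand $F^2$ and sum over the tensor factors, starting with the last. This gives

$$\mathbb EF^2\le(\mathbb EF)^2\prod_j(1+1/d_j)\le\exp(1)\,(\mathbb EF)^2.$$

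By the Paley–Zygmund inequality, $F\ge\frac12\mathbb EF$ with probability greater than $1/11$. By Markov's inequality, $G>11\,\mathbb EG$ with probability at most $1/11$. Hence some realization has $x\ne0$ and

$$G^2\le968\,\eta^hN\|x\|_1.$$

Let $k=\lceil2000\,\eta^hN\rceil$, and let $S$ index the $k$ largest entries of $x$ in absolute value, or all entries if there are fewer. Outside $S$ we have $|x_i|^{1/2}\le G/k$. Therefore

$$\|x_{S^c}\|_1\le G^2/k<\tfrac12\|x\|_1.$$

The vector $-x_{S^c}$ represents the same signal as $\alpha=x_S$ and has smaller $\ell^1$ norm. □

For the parameters (16) we have $h\le a$, so $\sum_j1/d_j\le a4^{-a}\le1$. If $L$ is fixed, then $h$ has order $\sqrt{\ln N}$. In that case the largest sparsity at which $\ell^1$ minimization always succeeds in our dictionaries is

$$N\exp\big(-\Theta(\sqrt{\ln N})\big).$$

## V. EQUIANGULAR DICTIONARIES

Equiangular tight frames are the unit-norm tight frames in which all inner products between distinct vectors have the same modulus. They minimize the coherence among dictionaries of their size.

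Whether they can have the restricted isometry property beyond the square root was studied in [21], where this was conjectured for the Paley frames. A conditional result for those frames appears in [22]. Our method gives an unconditional existence result for other frames.

*Theorem 2:* Let $K=16^\nu$ with $\nu\ge1$. There is a real equiangular tight frame $\boldsymbol\Phi$ of $K$ vectors in dimension $(K+\sqrt K)/2$ such that

$$\delta_k(\boldsymbol\Phi)\le e^{c_3\sqrt{\ln K}}(k/K)^{1/8},\qquad1\le k\le K.$$

*Proof:* Choose $a_1,\dots,a_h$ as in Theorem 1 with $L=2$. Put $q_j=4^{a_j}$ and $d_j=q_j^2$, so that $\prod_jd_j=K$.

For $q=q_j$, take the $(2,9)$-system $\mathcal A,\mathcal A'$ in $\mathbb R^q$ from Lemma 1, with $r=q/4$. In $\mathbb R^q\otimes\mathbb R^q$, define

$$\mathcal A_j^1=\{C\otimes C'\},\qquad\mathcal A_j^2=\{C'\otimes C\},\qquad C\in\mathcal A,\ C'\in\mathcal A'.$$

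There are at most $q^2$ bases altogether, and bases from different families are unbiased.

To check (5), regard a vector as a $q\times q$ matrix $V$ with rows $V_i$. Let $e$ and $e'$ run through the vectors of the bases in $\mathcal A$ and $\mathcal A'$. By (5) in $\mathbb R^q$ and Minkowski's inequality,

$$
\begin{aligned}
\sum_{e,e'}(e^TVe')^4&\le\frac{9r}q\sum_{e'}\Big(\sum_i\langle V_i,e'\rangle^2\Big)^2\\
&\le\frac{9r}q\bigg(\sum_i\Big(\sum_{e'}\langle V_i,e'\rangle^4\Big)^{1/2}\bigg)^2
\le\Big(\frac{9r}q\Big)^2\|V\|_F^4.
\end{aligned}
$$

The same bound holds with the families exchanged. We therefore have a $(2,81)$-system.

Let $W_j$ exchange the two factors of $\mathbb R^{q_j}\otimes\mathbb R^{q_j}$. It exchanges $\mathcal A_j^1$ and $\mathcal A_j^2$. Construct the bases $\boldsymbol B_j^1$ by balanced choices, and set

$$\boldsymbol B_j^2=(W_1\otimes\cdots\otimes W_j)\boldsymbol B_j^1.$$

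The map on the right is an isometry exchanging the two types of products, so the choices defining $\boldsymbol B_j^2$ are balanced too.

Write $W=W_1\otimes\cdots\otimes W_h$, $\boldsymbol B=\boldsymbol B_h^1$ and $\boldsymbol U=\boldsymbol B^TW\boldsymbol B$. The matrix $\boldsymbol U$ is symmetric and orthogonal, with entries $\pm K^{-1/2}$. Its diagonal entries all equal $+K^{-1/2}$, because

$$\langle e\otimes e',W_j(e\otimes e')\rangle=\langle e,e'\rangle^2=1/q_j.$$

Consequently $\operatorname{tr}W=\sqrt K$, and the fixed space of $W$ has dimension $(K+\sqrt K)/2$.

Let $\boldsymbol\Phi$ consist of the vectors

$$\varphi_b=\frac{b+Wb}{\sqrt{2+2K^{-1/2}}},\qquad b\in\boldsymbol B.$$

Up to a common factor, they are the projections of an orthonormal basis onto that fixed space. Hence they form a tight frame for it. Their Gram matrix is $(\boldsymbol I+\boldsymbol U)/(1+K^{-1/2})$, which has unit diagonal and off-diagonal entries $\pm1/(\sqrt K+1)$.

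Finally, for a nonempty set $S$ of at most $k$ indices,

$$\|\boldsymbol\Phi_S^T\boldsymbol\Phi_S-\boldsymbol I\|\le\|\boldsymbol U_{S,S}\|+K^{-1/2}\le2\|\boldsymbol U_{S,S}\|\le2\,\Lambda(\boldsymbol B,W\boldsymbol B)^{1/2}(k/K)^{1/8}.$$

Both $h$ and $\ln d_*$ are $O(\sqrt{\ln K})$, so Proposition 1 completes the proof. □

## VI. CONCLUSION

Exact unbiasedness does not limit uniform sparse recovery to order $\sqrt N$. When $N$ is a power of 4 and $L=N^{o(1)}$, some unions of $L$ real mutually unbiased bases recover every representation with up to $N^{1-o(1)}$ terms. Unions of Kerdock bases have Gram matrices with the same absolute values, yet fail at order $\sqrt N$.

Our constructions are random and our constants are large. Condition (4) improves on (2) only when $N$ is large and $L$ is at most a small power of $N$. We do not know whether a complete set of mutually unbiased bases can have an $\ell^1$ threshold beyond order $\sqrt N$, or whether a Hadamard matrix can give a threshold proportional to $N$. By Proposition 2, reaching the latter through (6) with $\sum_j1/d_j\le1$ would require a bounded number of tensor factors.
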